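# Analog Network Coding with Noise Cancellation: A Sharp Approximation Threshold in Layered Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the maximum rate of analog network coding (ANC) can be approximated in a real Gaussian layered network with one source and one destination, when each relay multiplies its input by a fixed scalar of either sign. With $L$ relay layers and $M$ relays, a single path comes within a factor $\lfloor L/2\rfloor+1$ of this rate, up to $O(L\log M)$ bits. Our main result is that, for every fixed $L\ge2$, no polynomial-time algorithm guarantees a smaller factor unless P = NP, even if it is allowed an additive gap polynomial in $M$. The hard networks operate at high SNR and have nonnegative gains. They stay hard when each gain is perturbed by a factor of up to two.

With at most nine relays per layer, unbounded depth and gains of either sign, even a factor $L^{1-\epsilon}$ is NP-hard to guarantee. For any bounded number of relays per layer we give an approximation scheme whose running time is polynomial in the magnitude of the gains, rather than in their bit length. Finally, the rate in Elias's 1967 problem of optimal linear processing over orthogonal Gaussian links is NP-hard to approximate within any constant factor.

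## I. Introduction

In analog network coding [1], a relay rescales the noisy superposition that it hears and retransmits it. The design problem is to choose the scaling factors. Marić, Goldsmith and Médard [2] and Liu and Cai [3] found high-SNR conditions under which simple choices approach capacity. For arbitrary gains, Liu and Cai asked for a tight upper bound on the ANC rate [3, Problem 1].

Agnihotri, Jaggi and Chen conjectured that maximizing the amplify-and-forward rate is computationally hard [4, Remark 4]. They then proposed three ways to simplify the problem: a layer-by-layer decomposition [5], a greedy scheme [6], and the use of fewer relays [7]. The paper [6] solves the diamond network, which has one relay layer, and aims at a constant-gap estimate for general layered networks. We know of no earlier hardness proof for the general problem, and of no efficient estimate with a polynomial gap that holds for all gains.

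Such an estimate does exist for capacity. Exact capacity can be uncomputable [8], but it can be approximated within $O(M)$ bits in polynomial time [9], [10]. We show that the ANC rate behaves differently, and we determine exactly how much must be lost. Put
$$\kappa=\lfloor L/2\rfloor+1 .$$
Our results concern the worst case, with real, scalar, time-invariant relays that may invert their input.

1. A single path approximates the ANC rate within a factor $\kappa$, up to $O(L\log M)$ bits (Proposition 1). For every fixed $L\ge2$, any smaller factor is NP-hard, even with a polynomial additive gap (Theorem 1 and Corollary 1). Thus, unless P = NP, no efficient scheme has a better worst-case factor than routing. Unless NP = coNP, no minimum over cuts of an efficiently computable quantity has a better factor either.
2. With at most nine relays per layer and gains of either sign, a factor $L^{1-\epsilon}$ is NP-hard (Theorem 2). With a bounded number of relays per layer, a layer-by-layer scheme computes the rate within $\epsilon$ bits in time polynomial in the input length, $1/\epsilon$ and the largest gain (Theorem 3).
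3. Elias [11] considered acyclic networks of orthogonal Gaussian links whose nodes form arbitrary linear combinations. He solved classes that include series-parallel and bridge networks. We show that in general the optimal rate is NP-hard to approximate within any constant factor (Theorem 4).

The mechanism behind the hardness results is noise cancellation: one relay measures the noise that another has forwarded, and sends a correction. This idea comes from the feedback schemes of Elias [11] and of Schalkwijk and Kailath [12]. Its relative in two-hop networks with correlated noise was studied by Gomadam and Jafar [13]. Routing has been compared with amplify-and-forward in the diamond network [14], and with capacity in general networks [15]. Our reductions start from paths with forbidden pairs [16] and from Subset Product [17].

*Organization:* Section II gives the model and two tools for converses. Section III treats two relay layers, and Section IV establishes the threshold at every depth. Section V treats narrow networks, and Section VI treats orthogonal links. Section VII works through a four-relay example. Section VIII concludes.

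## II. System Model

We use the model of [6], with the powers and the noise variance absorbed into the gains. The source $s$ is in layer $0$ and the destination $t$ is in layer $L+1$. The $M$ relays occupy the $L$ layers between them, and links join consecutive layers only. Node $v$ receives $y_v$, and a relay $v$ transmits $x_v$, where
$$y_v=\sum_u h_{uv}x_u+z_v,\qquad x_v=\beta_vy_v,\qquad \mathbb E x_v^2\le1. \tag{1}$$
The source symbol $x_s$ and the noises $z_v$ are independent standard Gaussians. As in [6, Section II], only $\beta_v^2$ is constrained, so $\beta_v$ may have either sign. Feasibility implies $|\beta_v|\le1$. Logarithms are binary.

Every signal is a linear form in $x_s$ and the noises. We write $\|\cdot\|$ for its standard deviation, which equals the Euclidean norm of its coefficient vector. In particular,
$$y_t=h_sx_s+\sum_v c_vz_v,\qquad c_t=1,\qquad SNR_t=h_s^2/\|c\|^2 .$$
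The SNR at any other node is defined in the same way.

*Problem Formulation:* The *amplitude* $\rho$ of a network is the maximum of $\sqrt{SNR_t}$ over feasible scaling vectors. The maximum ANC rate is
$$I_{ANC}=\tfrac12\log(1+\rho^2).$$
The input lists the gains as rationals in binary. A *$(c,g)$-approximation* is a polynomial-time algorithm that returns a number $\hat I$ with
$$\hat I\le I_{ANC}\le c\,\hat I+g. \tag{2}$$
Hardness for (2) also applies to algorithms that return a scaling vector, because the rate of a given vector is easy to evaluate. We write $\mathrm{Cap}$ for the capacity under arbitrary relay operations.

If a network of amplitude $\rho_1$ is followed in series by a link of gain $h$, direct calculation gives
$$1+\rho^{-2}=(1+\rho_1^{-2})(1+h^{-2}). \tag{3}$$
Hence a chain of $j$ links, each with gain of modulus at least $h$, satisfies
$$1+\rho^2\ge(1+h^2)/j. \tag{4}$$

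Fix a feasible scaling vector. Let $a_u$ be the coefficient of $x_s$ in $x_u$, and let $b_v=c_v/\|c\|$. Then $|a_u|\le1$ and $|b_v|\le 1$. The *flow* on the link $(u,v)$ is $f_{uv}=a_uh_{uv}b_v$. It is a normalized sum of path gains, of the kind used in [11].

**Lemma 1.** *Flow is conserved at each relay. For every node set $\Omega$ containing $s$ but not $t$, $\sqrt{SNR_t}$ is at most the sum of $|f_{uv}|$ over the links with exactly one end in $\Omega$.*

*Proof:* At a relay $v$ we have $a_v=\beta_v\sum_ua_uh_{uv}$ and $b_v=\beta_v\sum_wh_{vw}b_w$. So the inflow and the outflow both equal $\beta_v(\sum_ua_uh_{uv})(\sum_wh_{vw}b_w)$. The flow into $t$ is $h_s/\|c\|$, and by conservation this is the net flow across every cut. ∎

We may also evaluate signals at a deterministic vector $\omega$ of values for $x_s$ and the noises. Call $\omega$ a *mask* for $v$ if it has $x_s=1$ and gives $y_v=0$.

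**Lemma 2.** *The least squared norm of a mask for $v$ is $1+SNR_v$. It is attained by a mask supported on $v$ and the nodes upstream of $v$. For every $\omega$ and every relay $u$, $|x_u(\omega)|\le\|\omega\|$.*

*Proof:* If $y_v=gx_s+\langle d,z\rangle$, the shortest $z$ with $\langle d,z\rangle=-g$ is a multiple of $d$ and has squared norm $g^2/\|d\|^2$. The last claim follows from the Cauchy–Schwarz inequality and $\|x_u\|\le1$. ∎

## III. Two Relay Layers: Noise cancellation encodes satisfiability

Let $\varphi$ be a 3-CNF formula with $p\ge1$ variables and $q\ge1$ clauses. We build a bipartite graph $G$ with sides $U$ and $V$, adapting the reduction of [16].

- Start with *hubs* $u_0,\dots,u_{p+q}\in U$.
- For variable $i$, join $u_{i-1}$ to $u_i$ by two internally disjoint paths, one for each of its literals. If the opposite literal occurs $d$ times in $\varphi$, the path has $4(d+1)$ edges. Its vertices at positions $4,8,\dots,4d$, which lie in $U$, are assigned to those $d$ occurrences.
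- For clause $j$, add three vertices to $V$, one for each literal occurrence in the clause. Each is adjacent to $u_{p+j-1}$ and $u_{p+j}$. Each is *paired* with the vertex of $U$ assigned to the same occurrence.
- Add a vertex $v^*\in V$ adjacent only to $u_{p+q}$.

Let $n\ge13$ be the number of vertices. The pairs are disjoint and are not edges, and every paired vertex has degree two. A path from $u_0$ to $v^*$ selects a truth value for each variable and a literal in each clause, and it has no chords. It contains both members of some pair exactly when a selected clause literal is false. Therefore *$\varphi$ is satisfiable if and only if some $u_0$–$v^*$ path contains no pair.*

Take $U$ and $V$ as the two relay layers. For parameters $r\ge2$, $\Delta\ge1$ and $S\ge\Delta r$, use the following links.

| Link | Gain |
|---|---|
| $s\to u$, for $u\in U$ | $\alpha_u$ |
| $u\to v$, for an edge of $G$ | modulus in $[S,\Delta S]$ |
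| $u\to v$, for a pair | modulus at least $S^6$ |
| $v\to t$, for $v\ne v^*$ | modulus in $[r,\Delta r]$ |
| $v^*\to t$ | $h^*$ |

**Lemma 3.**

*(a) Suppose that $\varphi$ is unsatisfiable, and that $|\alpha_u|\le\alpha$ for all $u\ne u_0$, where $\Delta r\le\alpha\le S$. Then $\rho\le3n\alpha$.*

*(b) Suppose that $\varphi$ is satisfiable, and that $|\alpha_u|\ge\alpha\ge1$ for all $u$. Suppose also that $|\alpha_{u_0}|\ge\alpha r$, $|h^*|\ge\alpha r$ and $S\ge2n\Delta^n\alpha r$. Then $\rho\ge\alpha r/3$.*

*Proof:* (a) Fix a feasible scaling vector and a pair $(u,v)$. The coefficient of $z_u$ in $x_v$ is $\beta_uh_{uv}\beta_v$, so its modulus is at most one. Since $a_u=\beta_u\alpha_u$ and $b_v=\beta_vh_{vt}b_t$,
$$|a_ub_v|\le\alpha\,\Delta r\,S^{-6}\le S^{-4}.$$
Hence $|a_u|\le S^{-2}$ or $|b_v|\le S^{-2}$. Choose one member of the pair for which the corresponding bound holds, and call it *blocked*.

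Each of the two edges of $G$ at a blocked vertex carries flow of modulus at most $\Delta S\cdot S^{-2}\le1$. Its link to $s$ or $t$ carries at most $\alpha$. By conservation at this vertex, the link of the pair carries at most $\alpha+2$.

Delete the blocked vertices from $G$. Let $\Omega$ consist of $s$ and the component of $u_0$. Since $\varphi$ is unsatisfiable, $v^*\notin\Omega$. The links that cross this cut are of three kinds:

- at most $n$ links of the form $s\to u$ with $u\neq u_0$, or $v\to t$ with $v\ne v^*$;
- at most $n$ edges of $G$ at blocked vertices;
- at most $n/2$ links of pairs.

Lemma 1 gives $\sqrt{SNR_t}\le n\alpha+n+\frac n2(\alpha+2)\le3n\alpha$.

(b) Let $u^0=u_0,v^1,u^1,\dots,v^\ell,u^\ell,v^{\ell+1}=v^*$ be a path containing no pair, and switch off every other relay. The only links between active relays are then the edges of this path.

Let $u^i$ send $a_i(x_s+e_i)$, where $e_i=z_{u^i}/\alpha_{u^i}$. Choose nonzero $a_i$ so that $x_s$ cancels at each of $v^1,\dots,v^\ell$, and scale them so that $\max_i|a_i|=\frac12$. This is feasible. Consecutive $|a_i|$ differ by a factor of at most $\Delta$, so $|a_i|\ge\Delta^{-n}/2$. The received signals are
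$$y_{v^i}=g_i(e_{i-1}-e_i)+z_{v^i}\quad(i\le\ell),\qquad y_{v^*}=g_{\ell+1}(x_s+e_\ell)+z_{v^*},$$
with every $|g_i|\ge n\alpha r$.

Put $\lambda=\alpha r/2$ and $\beta_{v^i}=\lambda/(g_ih_{v^it})$. For $i\le\ell$, the transmit power is at most $(\lambda/r)^2\cdot3/\alpha^2=3/4$. At $v^*$ it is at most $3(\lambda/\alpha r)^2=3/4$. The noises $e_1,\dots,e_\ell$ cancel at the destination, leaving
$$y_t/\lambda=x_s+e_0+\sum_{i=1}^{\ell+1}z_{v^i}/g_i+z_t/\lambda .$$
The remaining noise has variance at most $6/(\alpha r)^2$, which proves (b). ∎

With $\alpha$ of order $r$, the lemma separates a rate of about $\log r$ from a rate of about $2\log r$. We next iterate this separation and show that the resulting factor is the best possible.

## IV. General Layered Networks: The exact approximation threshold

We begin with the algorithm. Let $\bar h$ be the maximum, over all $s$–$t$ paths, of the smallest gain modulus on the path. A maximizing path can be found in polynomial time. Let $I_{path}$ be the rate obtained when its relays use full power and all other relays are silent.

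**Proposition 1.** *In every layered network,*
$$I_{path}\le I_{ANC}\le\kappa\,(I_{path}+2\log M+1).$$

*Proof:* The first inequality is immediate. For the second, use the cut familiar from comparisons of routing with capacity [15]. Let $\Omega$ be the set of nodes reachable from $s$ through links with $|h|>\bar h$. Then $t\notin\Omega$.

Fix a feasible scaling vector and build a mask for $t$ layer by layer. Put $x_s=1$ and $z_v=0$ for $v\in\Omega$. For $v\notin\Omega$, choose $z_v$ so that $y_v=0$. All relays outside $\Omega$ then send zero.

Let $E_l$ be the squared norm of the mask in layers $0,\dots,l$, with $E_{-1}=E_0=1$. A node $u\in\Omega$ in layer $l$ has no noise of its own in the mask, so $x_u^2\le E_{l-1}$ by Lemma 2. Links leaving $\Omega$ have modulus at most $\bar h$. Therefore
$$E_{l+1}\le E_l+\gamma E_{l-1},\qquad\gamma=M^3\bar h^2 .$$
Since $E_l$ is nondecreasing, it follows that $E_{l+1}\le(1+2\gamma)E_{l-1}$ for all $l\ge0$. Thus
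$$1+SNR_t\le E_{L+1}\le\big(2M^3(1+\bar h^2)\big)^{\kappa}.$$
By (4), $I_{path}\ge\frac12\log\frac{1+\bar h^2}{L+1}$. The claim follows because $L+1\le2M$. ∎

For the converse, fix $L\ge2$, $k=\lfloor L/2\rfloor$ and $\Delta\in\{1,2\}$. Take an integer $r\ge3nL$ and put $S=2n\Delta^nr^{k+2}$. Let $\mathcal N_0$ be a single link of gain $r$. For $1\le j\le k$, define a network $\mathcal N_j$ with $2j$ relay layers as follows.

- Its last two relay layers are $U$ and $V$. Edges of $G$ have gain $S$ and pairs have gain $S^6$.
- The link $v^*\to t$ has gain $r^{j+1}$. Every other link $v\to t$ has gain $r$.
- The source reaches $u_0$ through a chain of $2j-1$ links of gain $S$.
- Every other $u\in U$ is the destination of its own copy of $\mathcal N_{j-1}$. These copies share only the source.

Our network is $\mathcal N_k$ if $L$ is even, and $\mathcal N_k$ followed by a link of gain $S$ if $L$ is odd. It has nonnegative integer gains and $O(n^k)$ relays. For fixed $L$ it is built in time polynomial in $n$ and $\log r$. A *perturbation* multiplies each gain by its own real factor, of either sign, with modulus in $[1,\Delta]$.

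**Theorem 1.** *Fix $L\ge2$. The network above and each of its perturbations satisfy $|\mathrm{Cap}-\kappa\log r|\le3$, and*
$$\begin{aligned}I_{ANC}&\ge\kappa\log r-L&&\text{if $\varphi$ is satisfiable},\\ I_{ANC}&\le\log r+L\log(3n)&&\text{otherwise}.\end{aligned}$$

*Proof:* Fix the scaling factors in the first $2j-2$ layers of $\mathcal N_j$. Each $u\in U$ then receives a multiple of $x_s$ plus Gaussian noise, and these noises are independent. Absorbing the standard deviation of the noise into $\beta_u$ gives exactly the network of Section III. In it, $|\alpha_u|$ is at most the amplitude of the subnetwork feeding $u$, and all these amplitudes can be attained simultaneously.

*Unsatisfiable case.* The amplitude of $\mathcal N_0$ is at most $\Delta r$. For $j\le k$ we have $(3n)^{j-1}\Delta r\le S$. Induction with Lemma 3(a) bounds the amplitude of $\mathcal N_j$ by $(3n)^j\Delta r$. An appended link cannot increase the amplitude. Hence
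$$I_{ANC}\le\log r+k\log(3n)+\tfrac32\le\log r+L\log(3n).$$

*Satisfiable case.* By (4), the chain feeding $u_0$ has amplitude at least $r^{k+1}$. Induction with Lemma 3(b), using $\alpha=r^j/3^{j-1}$, shows that $\mathcal N_j$ has amplitude at least $r^{j+1}/3^j$. By (3), appending the extra link costs at most a factor of two in this bound. Since $k\log3\le2k$, we obtain $I_{ANC}\ge\kappa\log r-L$ for both parities of $L$.

*Capacity.* The cut at the destination of $\mathcal N_k$ gives
$$\mathrm{Cap}\le\tfrac12\log\big(1+\Delta^2(r^\kappa+nr)^2\big)\le\kappa\log r+3.$$

For the lower bound we use decode-and-forward, with the standard Gaussian broadcast and multiple-access codes [18]. In $\mathcal N_j$, activate the chain ending at $u_0$, one neighbor $v$ of $u_0$, the last hub, and $v^*$. Continue recursively in the copy of $\mathcal N_{j-1}$ that feeds the last hub. All other relays are silent.

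Split the message into a part $0$ of rate $\log r-\frac12$ and parts $1,\dots,k$ of rate $\log r$ each. The source uses superposition coding, with power $r^{-2}$ for parts $1,\dots,k$ together and the remaining power for part $0$. The receiver of the active copy of $\mathcal N_0$ decodes part $0$. The first relay of each active chain decodes all parts.

In $\mathcal N_j$, relay $v$ carries part $j$, and $v^*$ carries parts $0,\dots,j-1$. Their gains to the destination of $\mathcal N_j$ have moduli at least $r$ and $r^{j+1}$, so these rates lie in the multiple-access region. Every other link used has modulus at least $S$ and suffers no interference. Hence $\mathrm{Cap}\ge\kappa\log r-\frac12$. ∎

**Corollary 1.** *Fix $L\ge2$, a constant $1\le c<\kappa$ and a polynomial $g$. Consider networks with $L$ relay layers and nonnegative gains.*

*(a) Unless P = NP, there is no $(c,g(M))$-approximation. If $g(M)$ is replaced by $O(\log M)$, this holds even for gains bounded by a polynomial in $M$.*

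*(b) Unless NP = coNP, there is no upper bound $\bar I$ that always satisfies $I_{ANC}\le\bar I\le cI_{ANC}+g(M)$ and is the minimum of a polynomial-time computable quantity over cuts, or over any other witnesses of polynomial size.*

*Proof:* Choose $r$ to be a power of two with
$$\kappa\log r-L>c\big(\log r+L\log(3n)\big)+g(M).$$
It suffices to take $\log r=O(g(M)+\log n)$, so the reduction runs in polynomial time. An estimate satisfying (2) exceeds $\log r+L\log(3n)$ exactly when $\varphi$ is satisfiable. With a logarithmic gap and $\Delta=1$, both $r$ and $S$ are polynomial in $n\le M$. This proves (a).

In (b), some witness has value below $\kappa\log r-L$ exactly when $\varphi$ is unsatisfiable. Unsatisfiability would then have short certificates. ∎

Proposition 1 and Corollary 1 show that $\kappa$ is the exact threshold. The case $c=1$ rules out every polynomial additive gap as soon as there are two relay layers. Theorem 1 also shows that it is NP-hard to tell whether ANC comes within $L+3$ bits of capacity or achieves only about a fraction $1/\kappa$ of it.

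## V. Narrow Networks: The reach of layer-by-layer computation

The networks above have wide layers. A layer-by-layer method is most promising when each layer is small, so we now treat that case.

### A. Hardness with nine relays per layer

Subset Product asks, for positive integers $w_1,\dots,w_m$ and $T$, whether some subset of the $w_i$ has product $T$. It is NP-complete [17, Problem SP14]. Given an instance with $m\ge1$ and an integer $k\ge1$, put
$$\Lambda=T\prod_iw_i,\qquad D=4m+6,\qquad L=kD.$$
Choose an integer $r\ge\max\{2^k,\Lambda,25L^4\}$, and put $S=r^{k+2}$ and $K=S^{12}$.

The network consists of $k$ *rounds*, each with layers numbered $0,\dots,D-1$. Relays in different layers may share a name. To say that a relay *hears* an expression means that it receives this combination of the previous layer's outputs, plus its own noise.

Every layer has relays $A$ and $B$, which hear $Sx_A$ and $Sx_B$ respectively. Layers $1,\dots,D-1$ also have a relay $C$. In layer $1$ it hears $S(x_A-x_B)$. In each later layer it hears $rx_C$ plus the *test* of the previous layer, listed below.

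The $B$ in layer $0$ of the next round hears $Sx_B+rx_C$. After the last round, the destination takes the place of that $B$. In the first layer of the network, $A$ hears $Sx_s$ and $B$ hears $rx_s$.

The remaining relays are as follows, for $i=1,\dots,m$.

| Layer | Relays and what they hear | Test on this layer's outputs |
|---|---|---|
| $1$ | $X$: $Sx_B$; $Y$: $Sx_B$ | $S(x_B-x_X)$ |
| $2$ | $P$: $K^2(x_X+x_Y)$; $R$: $K^2(x_X+Tx_Y)$; $W$: $Sx_Y$ | $S(x_B-x_W)$ |
| $4i-1$ | $P$: $K^2x_P$ | $K(x_P-x_X-x_Y)$ |
| $4i$ | $P$: $K^2x_P$; $Q$: $K^2(x_X+w_ix_Y)$; $W$: $Sx_P$ | $S(x_B-x_W)$ |
| $4i+1$ | $P$: $K^2(x_P+x_Q)$; $Q$: $K^2(x_P-x_Q)$ | $K(x_P-x_Q)$ |
| $4i+2$ | $P$: $K^2x_P$; $W$: $Sx_P$ | $S(x_B-x_W)$ |
| $4m+3$ | $P$: $K^2x_P$ | $K(x_P-x_R)$ |
| $4m+4$ | $W$: $Sx_P$ | $S(x_B-x_W)$ |

In addition, $X$, $Y$ and $R$ continue through layer $4m+3$, each hearing its namesake with gain $K^2$. No layer has more than nine relays. We call a test an $S$-test or a $K$-test according to its multiplier.

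The relays $A$, $B$ and $C$ can run one Schalkwijk–Kailath refinement per round, provided that the tests do not jam $C$. The tests can all be kept small only if the instance has a solution.

**Lemma 4.** *If the instance has a solution, then $I_{ANC}\ge\frac k2\log r$.*

*Proof:* Let $\theta_0=1,\theta_1,\dots,\theta_m=T$ be the partial products of a solution, so that $\theta_i\in\{\theta_{i-1},w_i\theta_{i-1}\}$. Let each $A$ send $\frac12(x_s+e_A)$. Each hop adds noise of norm at most $2/S$ to $e_A$, so $\|e_A\|\le2L/S$.

Suppose that the first $B$ of a round sends $Z/2$, where $Z=x_s+e$. Here $e$ is independent of $x_s$, $\|e\|\le\eta$, and $r^{-k/2}\le\eta\le r^{-1/2}$. In the first round we may take $\eta=r^{-1/2}$. We show that a round replaces $\eta$ by $\eta/\sqrt r$.

The later relays $B$ send $\frac12(Z+e')$ with $\|e'\|\le2D/S$. The last $B$ of the round uses the smaller multiplier $r/(2\eta S)$ in place of $\frac12$.

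In layer $1$, relays $X$ and $Y$ send $Z_X/2$ and $Z_Y/2$, where $Z_X=Z+2z_X/S$ and $Z_Y=Z+2z_Y/S$. Put $Z(\theta)=(Z_X+\theta Z_Y)/(1+\theta)$. Ignoring for the moment the noises that enter after layer $1$, scale the relays as follows.

- In layer $4i-1$, relays $X$ and $Y$ send $Z_X/(2+2\theta_{i-1})$ and $\theta_{i-1}Z_Y/(2+2\theta_{i-1})$. Elsewhere they send $Z_X/2$ and $Z_Y/2$.
- Relay $R$ sends $Z(T)/2$. In layers $2$ and $3$, relay $P$ sends $Z(1)/2$.
- In layer $4i$, exactly one of $P$ and $Q$ is on, and it sends $Z(\theta_i)/2$.
- In layer $4i+1$, both $P$ and $Q$ send $Z(\theta_i)/2$. Relay $P$ keeps this signal through layer $4i+3$.

All $K$-tests then vanish.

Now restore the ignored noises. Normalize each active signal so that the coefficient of $Z$ is one. After layer $1$, each normalized signal of $X$, $Y$, $P$, $Q$ or $R$ is a convex combination of normalized signals of the previous layer, plus new noise of norm at most $4\Lambda/K^2$. Its total deviation therefore has norm at most $4\Lambda D/K^2$. So each $K$-test has norm at most $6\Lambda D/K\le1$.

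Scale each $W$ so that the coefficient of $Z$ in its output is $\frac12$. Each $S$-test then has norm at most $D+3\le2D$. No test contains $x_s$. Every output specified so far is at most half of a signal of norm at most two, so it is feasible.

The first $C$ receives $\frac S2(e_A-e)$ plus its own noise. Let every $C$ send $(-e+e'')/(2\eta)$. Initially $\|e''\|\le(2L+2)/S$, and each later hop increases this norm by at most $2\eta(2D+1)/r$. Thus
$$\|e''\|\le(2L+2)/S+4D^2\eta/r\le\eta,$$
and these outputs are feasible too.

The first $B$ of the next round receives
$$\frac r{2\eta}\Big(x_s+e'+e''+\frac{2\eta}r z\Big),$$
where $z$ is its own noise. Since $1/S\le\eta/r$, the new error has norm at most $5L^2\eta/r\le\eta/\sqrt r$. After $k$ rounds, $SNR_t\ge r^{k+1}$. ∎

**Lemma 5.** *If the instance has no solution, then $I_{ANC}\le4\log r$.*

*Proof:* Fix a feasible scaling vector and a round. Let $E$ and $E'$ be the values of $1+SNR$ at the first $B$ of this round and of the next. We prove that
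$$E'\le\max\{20r^6,\,2E\}. \tag{5}$$
Initially $E=1+r^2$. So (5) gives $1+SNR_t\le2^k\cdot20r^6\le r^8$, as required.

*Case 1: some $B$ of the round has $|a_B|\le3r^2/S$.* Start with $x_s=1$ and all noises zero. If this is the last $B$ of the round, the next $B$ hears a value of modulus at most $3r^2+r$. Cancelling it with that node's noise gives $E'\le20r^6$.

Otherwise, cancel the input of the following $B$ with a noise value of modulus at most $3r^2$. The remaining relays $B$ of the round then send zero. By Lemma 2, the last $C$ sends a value of modulus at most $\sqrt{1+9r^4}$. Cancel its contribution at the first $B$ of the next round. This gives $E'\le(1+9r^4)(1+r^2)\le20r^6$.

*Case 2: some $C$ in a layer $j\ge2$ has $|\beta_C|\le r^{-2}$.* Take a shortest mask $\omega$ for the first $B$ of the round. Under $\omega$, every relay of the round other than $A$ and $C$ sends zero, so all tests vanish.

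The $C$ in layer $j-1$ sends a value of modulus at most $\sqrt E$. Hence the successor of the $C$ in layer $j$ hears a value of modulus at most $r\cdot r^{-2}\cdot r\sqrt E=\sqrt E$. Cancelling this with the successor's noise gives a mask for the first $B$ of the next round. So $E'\le2E$.

*Case 3: neither of the above holds.* We show that this is impossible. Each $C$ after layer $1$ has $\|y_C\|\le r^2$, so every test has norm at most $r^2+r\le2r^2$.

Comparing coefficients of $x_s$ in the $S$-tests gives $|a_W|\ge1/S$ for each $W$, and $|a_X|\ge1/S$ in layer $1$. Since $|\beta_W|\le1$, the relay heard by each $W$ has $|a|\ge S^{-2}$.

For a relay $v$ named $X$, $Y$, $P$, $Q$ or $R$, let $\xi_v\in\mathbb R^2$ be the coefficients in $x_v$ of the two noises $z_X,z_Y$ of layer $1$. The source reaches $v$ only through those two relays, so $|a_v|\le2S\|\xi_v\|$. Consequently
$$\|\xi_v\|\ge\delta:=1/(2S^3)$$
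for $X$ and $Y$ in layer $1$, and for $P$ in every layer that has a $K$-test.

In each $K$-test, the corresponding combination of the vectors $\xi$ has norm at most $2r^2/K$. Put $\zeta=2r^2/(K\delta)$, and note that $\zeta\le S^{-8}$.

For nonzero $p,q\in\mathbb R^2$, let
$$d(p,q)=\frac{|\det(p,q)|}{\|p\|\,\|q\|}.$$
This is the sine of the angle between two lines, and it is a metric on lines. It satisfies $d(p,q)\le\|p-q\|/\|p\|$. For $J_w=\mathrm{diag}(1,w)$ with $w\ge1$, it also satisfies $d(J_wp,J_wq)\le w\,d(p,q)$.

Every $\xi_X$ lies on the first axis and every $\xi_Y$ on the second. Let $\pi=\xi_X+\xi_Y$ in layer $1$. Both coordinates of $\pi$ have modulus in $[\delta,1]$. Let $p_i$ be $\xi_P$ in layer $4i+3$. Then $p_0$ is a nonzero multiple of $\pi$, and every $\xi_R$ is a multiple of $J_T\pi$.

Consider step $i$, and let $q=\xi_X+\xi_Y$ in layer $4i-1$. The test in that layer gives $q\ne0$ and $d(p_{i-1},q)\le\zeta$. In layer $4i$, the vectors $p'=\xi_P$ and $q'=\xi_Q$ are multiples of $p_{i-1}$ and $J_{w_i}q$ respectively.

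The test in layer $4i+1$ shows that $p'+q'$ and $p'-q'$ are nonzero and that $d(p'+q',p'-q')\le\zeta$. If $o$ is the longer of $p'$ and $q'$, then
$$d(p'+q',o)=d(p'+q',p'-q')\,\frac{\|p'-q'\|}{2\|o\|}\le\zeta .$$
Since $p_i$ is a nonzero multiple of $p'+q'$, it follows that $d(p_i,J_wp_{i-1})\le2w_i\zeta$ for some $w\in\{1,w_i\}$.

By induction, $d(p_m,J_\theta\pi)\le2m\Lambda\zeta$ for the product $\theta$ of some subset. The last $K$-test gives $d(p_m,J_T\pi)\le\zeta$. Since $\theta\ne T$ and both are integers,
$$\frac1{8S^6\Lambda^2}=\frac{\delta^2}{2\Lambda^2}\le d(J_\theta\pi,J_T\pi)\le(2m+1)\Lambda S^{-8}.$$
This contradicts $8(2m+1)\Lambda^3<r^4\le S^2$. ∎

**Theorem 2.** *Fix $0<\epsilon<1$ and a polynomial $g$. Unless P = NP, there is no $(L^{1-\epsilon},g(M))$-approximation for layered networks with at most nine relays per layer and integer gains of either sign.*

*Proof:* Take $k=(16D)^{\lceil1/\epsilon\rceil}$, so that $L^{1-\epsilon}\le k/16$. Choose $r$ as above with $\log r>4g(M)$. The network has polynomial bit length, and
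$$\tfrac k2\log r>L^{1-\epsilon}\cdot4\log r+g(M).$$
By Lemmas 4 and 5, such an approximation would decide Subset Product. ∎

### B. A layer-by-layer approximation scheme

Theorem 2 uses gains of exponential magnitude, and this is necessary unless P = NP. The following scheme applies the standard trimming of a dynamic program [19] to the joint covariance of each layer.

**Theorem 3.** *Suppose that each layer has at most $N$ relays and that all gains have modulus at most $\Gamma\ge1$. For $0<\epsilon<1$, a feasible scaling vector with rate at least $I_{ANC}-\epsilon$ can be found in time $(2N\Gamma L/\epsilon)^{O(N^2)}$ times a polynomial in the input length.*

*Proof:* The *state* $\Sigma_l$ is the covariance of $x_s$ and the received vector of layer $l$. If $\mathbf H_l$ is the next channel matrix, then
$$\Sigma_{l+1}=\Phi(\Sigma_l,\boldsymbol\beta_l):=F\Sigma_lF^{\mathsf T}+\mathrm{diag}(0,I),\qquad F=\mathrm{diag}\big(1,\mathbf H_l\,\mathrm{diag}\,\boldsymbol\beta_l\big).$$
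The power constraints involve only the diagonal of $\Sigma_l$. Moreover,
$$(1+SNR_t)^{-1}=\min_\mu\,(1,\mu)\Sigma_{L+1}(1,\mu)^{\mathsf T}.$$

Under feasible scaling, the received vector is $\mathbf gx_s+\mathbf n$, where $\|\mathbf g\|^2\le N^3\Gamma^2$ and $\mathrm{Cov}(\mathbf n)\succeq I$. Together with the bound $1+N+N^3\Gamma^2$ on the trace, this gives
$$B_0^{-1}I\preceq\Sigma_l\preceq B_0I,\qquad B_0=4N^3\Gamma^2.$$

Put $\eta=\epsilon/(2L^2)$ and $\gamma=\eta/(3B_0^4)$. At each layer, keep a list of exact states, each with a feasible prefix of scaling factors that produces it. Extend each prefix by every feasible vector with entries in $\gamma\mathbb Z$. Then retain one resulting state from each cell of the entrywise grid of side $\gamma$. At the end, return the best vector. The number of cells and grid vectors gives the stated running time.

For the analysis, multiply an optimal scaling vector by $(1+\eta)^{-L/2}$. Call the result $\boldsymbol\beta^*$ and its states $\Sigma_l^*$. Every relay now has power at most $(1+\eta)^{-L}$, and $SNR_t$ has decreased by a factor of at most $(1+\eta)^{L^2}$.

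We claim that the list for layer $l$ contains a state $\Sigma\preceq(1+\eta)^{l-1}\Sigma_l^*$. This is clear for $l=1$. Given such a state, $\boldsymbol\beta_l^*$ is feasible for it, and so is the vector obtained by rounding $\boldsymbol\beta_l^*$ toward zero on the grid. Also,
$$\Phi(\Sigma,\boldsymbol\beta_l^*)\preceq(1+\eta)^{l-1}\Sigma_{l+1}^*.$$
Rounding changes this matrix by at most $2B_0^3\gamma$ in operator norm. Passing to the retained state of its cell changes it by at most $B_0\gamma$. The total change is at most $\eta/B_0$, so it is dominated by $\eta\Sigma_{l+1}^*$. This proves the claim.

The resulting loss in rate is at most $\frac12(L+L^2)\log(1+\eta)\le\epsilon$. ∎

Unless P = NP, neither restriction can be removed. Theorem 2 rules out a polynomial dependence on $\log\Gamma$ when $N\ge9$. Corollary 1(a) rules out a polynomial dependence on $N$.

## VI. Orthogonal Links: Elias's problem

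One might attribute the hardness to broadcast and interference. The networks of Elias [11] have neither. Each link $e$ of an acyclic graph is a separate channel
$$y_e=h_ex_e+z_e,\qquad\mathbb Ex_e^2\le1.$$
The input $x_e$ may be any linear combination of the outputs of the links entering its tail. At the source it is a multiple of $x_s$. The capacity of such a network is given by an ordinary maximum flow.

Our instances have one link leaving $s$ and one link entering $t$. We define $\rho$ and $I_{ANC}$ as before, optimizing over all the linear combinations. Let $a_e$ be the coefficient of $x_s$ in $x_e$. Let $b_e$ be the coefficient of $z_e$ at $t$, divided by the standard deviation of the total noise there. Lemma 1 holds for $f_e=a_eh_eb_e$, because the inflow and the outflow at a node expand into the same sum over its incoming and outgoing links.

Take the graph $G$ of Section III. Add nodes $s,s',t',t$, and two nodes $o,o'$ for each pair. There are two kinds of links.

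- The *strong* links have gain $S$. They are $s\to s'\to u_0$, the edges of $G$ directed from $U$ to $V$, and $v^*\to t'\to t$.
- The *weak* links are $s'\to u$ for each unpaired $u\ne u_0$, and $v\to t'$ for each unpaired $v\ne v^*$. For each pair $(u,v)$ there are five more:
$$s'\to o,\qquad v\to o,\qquad o\to o',\qquad o'\to u,\qquad o'\to t'.$$

This graph is acyclic. A valid order is $s$, $s'$, the unpaired vertices of $U$, the paired vertices of $V$, the nodes $o$, the nodes $o'$, the paired vertices of $U$, the unpaired vertices of $V$, $t'$, and $t$.

**Lemma 6.**

*(a) If $\varphi$ is unsatisfiable and all weak gains have modulus at most $\alpha$, where $\alpha\ge1$, then $\rho\le5n\alpha^{3/2}$.*

*(b) If $\varphi$ is satisfiable, all weak gains have modulus at least $\alpha\ge12n$, and $S\ge\alpha^2$, then $\rho\ge\alpha^2/(12n)$.*

*Proof:* (a) Fix feasible coefficients and a pair $(u,v)$. Let $u'$ be a hub adjacent to $v$, and let $v'$ be a neighbor of $u$ in $G$. Put $e_1=(s',u')$, $e_2=(o,o')$ and $e_3=(v',t')$. All three links are weak.

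The other neighbor of $v'$ in $G$ is neither a hub nor paired. So the only route from $e_1$ to $e_3$ passes through $u',v,o,o',u,v'$. Let $\mu$ be the transfer coefficient from $y_{e_1}$ to $x_{e_2}$, and let $\nu$ be the one from $y_{e_2}$ to $x_{e_3}$. The power constraint on $e_3$ gives $|\mu h_{e_2}\nu|\le1$.

The nodes $u'$, $o'$ and $u$ each have one incoming link. The nodes $v$, $o$ and $v'$ each have one outgoing link. Therefore
$$f_{u'v}=a_{e_1}h_{e_1}\,\mu\,h_{e_2}b_{e_2},\qquad f_{uv'}=a_{e_2}h_{e_2}\,\nu\,h_{e_3}b_{e_3},$$
and so $|f_{u'v}f_{uv'}|\le\alpha^3$.

Thus one member of the pair has an edge of $G$ whose flow has modulus at most $\alpha^{3/2}$. Block that member. By conservation, its other edge of $G$ carries at most $\alpha^{3/2}+\alpha$.

Let $\Omega$ consist of $s$, $s'$ and the component of $u_0$ in $G$ after the blocked vertices are deleted. At most $5n/2$ weak links and $n$ edges at blocked vertices cross this cut, and no other link does. Lemma 1 gives (a).

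(b) Take a path $u^0,v^1,u^1,\dots,v^\ell,u^\ell,v^*$ containing no pair. Each $u^i$ with $i\ge1$ is reached from $s'$ by one or three weak links. Each $v^i$ reaches $t'$ in the same way. These routes are link-disjoint because the path contains no pair. By (3), each acts as a link of gain at least $\alpha/2$.

Node $s'$ obtains $Z=x_s+z/S$ and distributes $Z/2$. Node $u^i$ obtains $Z+e_i$, where $\|e_0\|\le2/S$ and $\|e_i\|\le4/\alpha$. It sends half of this signal on its path edges.

Node $v^i$ forms $e_{i-1}-e_i$ with an error of norm at most $4/S$. The result has norm at most $9/\alpha$, and $v^i$ sends $\alpha/9$ times it. Node $t'$ recovers it with a further error of norm at most $18/\alpha^2$. Through $v^*$, node $t'$ also obtains $Z+e_\ell$ with an error of norm at most $4/S$.

Node $t'$ adds these signals and forwards half the sum. All these transmissions are feasible, and $e_1,\dots,e_\ell$ cancel. Since $\ell\le n/2$, the final error has norm at most
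$$\frac n2\Big(\frac{18}{\alpha^2}+\frac4S\Big)+\frac9S\le\frac{12n}{\alpha^2}.$$
This proves (b). ∎

**Theorem 4.** *Fix a constant $c\ge1$ and a polynomial $g$. Unless P = NP, there is no $(c,g(M))$-approximation for acyclic networks of orthogonal Gaussian links with $M$ nodes. This holds even if the gains in each network take only two positive values.*

*Proof:* Fix $d$ with $(4/3)^d>c$. Take $r\ge12n$ and $S=r^{2^d}$. Let $\mathcal E_0$ be a link of gain $r$. Obtain $\mathcal E_j$ from the network above by replacing every weak link with its own copy of $\mathcal E_{j-1}$. Write $\rho_j$ for the amplitude of $\mathcal E_j$. For fixed $d$, the size of $\mathcal E_d$ is polynomial in $n$.

Each copy begins and ends with a single link. With its coefficients fixed, it maps its input $X$ to $g_0X+Z$, where $Z$ is independent of $X$ and of all noises outside the copy. Its internal powers depend on $X$ only through $\|X\|$, and they are nondecreasing in $\|X\|$. It is therefore equivalent to a link with input $X/\|X\|$ and gain of modulus at most $\rho_{j-1}$; if $X=0$, it is a link with zero input. Conversely, any amplitude attainable in $\mathcal E_{j-1}$ can be used as a link gain for every input of power at most one.

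Lemma 6 now applies inductively and gives
$$\rho_d\ge(r/12n)^{2^d}\ \text{ if $\varphi$ is satisfiable},\qquad\rho_d\le(25n^2r)^{(3/2)^d}\ \text{ otherwise}.$$
Choose $\log r$ to be a sufficiently large constant multiple of $g(M)+\log n$. An estimate satisfying (2) then distinguishes the two cases. ∎

## VII. Illustration

The effect behind these reductions already appears in the four-relay topology considered in [6].

***Example 1*** *(Two layers of two relays):* Let relays $1,2$ form the first layer and relays $3,4$ the second. For $r\ge2$, take
$$h_{s1}=h_{13}=h_{23}=h_{24}=h_{4t}=r^2,\qquad h_{s2}=h_{3t}=r,\qquad h_{14}=0 .$$
Every path has amplitude at most $r$. However, the feasible choice
$$\boldsymbol\beta=\Big(\frac1{2r^2},\,-\frac1{2r},\,\frac1r,\,-\frac1{r^2}\Big)$$
gives
$$y_t=\tfrac12r^2x_s+\tfrac12z_1+z_3-z_4+z_t,\qquad SNR_t=r^4/13 .$$
Relay $3$ receives no source signal at all. Its role is to measure $z_2$.

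The rule of [5, Lemma 2], on which the multilayer analysis in [6] relies, chooses the first layer to maximize $(1+SNR_3)(1+SNR_4)$. Here
$$SNR_3=\frac{r^4(a_1+a_2)^2}{1+a_1^2+r^2a_2^2},\qquad SNR_4=\frac{r^4a_2^2}{1+r^2a_2^2}.$$
At $(a_1,a_2)=(1/2,1/r)$ the product is at least $r^6/18$. For $a_2\neq0$ it is at most $10r^4/a_2^2$. So every maximizer has $|a_2|\le14/r$.

Apply Lemma 1 with $\Omega=\{s,1,3\}$. Whatever the second layer does,
$$\sqrt{SNR_t}\le r+14r+r=16r.$$
Thus the rule attains asymptotically at most half the optimal rate. The proof in [5] is given for networks with equal gains between adjacent layers, and the statement does not extend to arbitrary gains. None of our results uses it. ∎

## VIII. Conclusion and Future Work

For scalar ANC with scaling factors of either sign, the approximation threshold at every fixed depth $L\ge2$ is $\lfloor L/2\rfloor+1$, assuming P ≠ NP. A single path attains it up to a logarithmic additive term. In particular, the efficient solution of the diamond network has no extension to two relay layers, even within a polynomial gap. Hardness persists with nine relays per layer and in networks of orthogonal links. When the layers have bounded size and the gains have polynomial magnitude, the covariance recursion of Theorem 3 solves the problem to any accuracy.

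Our hardness results are worst-case statements at high SNR. They leave open the complexity for independently fading links of comparable strength, the case of two to eight relays per layer with unrestricted gains, and the exact approximation threshold for Elias's networks.
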